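# The sufficiency of quasi-regression for polygenic traits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ subjects, $d$ independent SNPs, and a polygenic trait with fixed effects and an arbitrary pattern of interactions. For analyses that treat the SNPs symmetrically, we show that the marginal quasi-regression estimates are asymptotically sufficient when $n=o(d^{2/3})$. A data set simulated from them can replace the real one with total variation error $O(n^{3/2}/d)$. The exponent $2/3$ is sharp.

For larger samples, with $n\leqslant d^{1-\delta}$, every such trait is indistinguishable from a smooth function of $r$ polygenic scores, where $r$ does not grow with $d$. As a result, no valid procedure can certify more interaction heritability than is carried by the $r$ largest eigenvalues of the interaction matrix.

Our main model has allele frequencies $1/2$. The sufficiency theorem extends to other frequencies and to linkage disequilibrium within blocks, with an extra term for directional epistasis.

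## 1 Introduction

A genome wide association study is usually summarized by one marginal regression per SNP. Owen (2012) showed that these quasi-regression estimates determine the linear heritability when $n\gg d^{2/3}$, with no assumption that the trait is sparse or linear. The best threshold for that parameter is now known to be $d^{1/2}$ (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). For pairwise interactions Owen's bound requires $n\gg d^{4/3}$, and estimates from unrelated subjects remain imprecise (Hivert et al., 2021).

This leaves a question that matters in the debate over epistasis and missing heritability (Hill et al., 2008; Zuk et al., 2012). When $n\ll d$, what else does the sample contain that a better method could extract?

We give an answer that holds trait by trait and for all symmetric procedures, whatever their computational cost. Below $n=d^{2/3}$, the sample contains nothing beyond the marginal statistics (Theorem 1). Those statistics remain blind to epistasis up to $n=d/\log d$, although the raw data do not (Theorem 2 and Proposition 1). Up to $n=d^{1-\delta}$, the raw data see only the epistasis that passes through a bounded number of polygenic scores (Theorem 3).

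The lower bounds of Verzelen and Gassiat (2018) and Kong and Valiant (2018) concern one parameter and a specially chosen hard trait. Lin and Zeng (2010) compare summary statistics with individual data in parametric models of fixed dimension. Troiani et al. (2024) and Damian et al. (2025) assume that the response depends on a few Gaussian scores, and study when efficient algorithms can recover them. Here the reduction to a few scores is a conclusion. We know of no earlier total variation approximation of this kind for general interactions.

The statistic in Proposition 1 adapts the comparison of even and odd chromosomes in Yengo et al. (2018) and Sheppard et al. (2021). Our proofs use small random symmetries, as in the exchangeable pairs of Stein (1986). The recursion in Section 4 resembles the reduction to tree polynomials in Montanari and Wein (2022).

## 2 Notation and models

The genotype $\boldsymbol{x}$ is uniform on $\{-1,1\}^d$ with $d\geqslant4$, as in a haploid cross with unlinked markers. The phenotype $y$ takes values in a finite set $\mathcal Y$. Subjects are independent. A ***trait*** is a list of functions $f_c(\boldsymbol{x})=\Pr(y=c\mid\boldsymbol{x})$ for $c\in\mathcal Y$. We assume that $f_c\geqslant\kappa>0$.

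We write $\int$ for an average over genotypes combined with a sum over phenotypes, and $\|g\|^2=\int g^2$. Then $f$ is the density of one subject. Let $x_S=\prod_{j\in S}x_j$. Every function has an expansion $g=\sum_S\hat g(S)x_S$, with coefficients depending on $c$. Put $\partial_Sg=\sum_{S'\supseteq S}\hat g(S')x_{S'\setminus S}$, and

$$\sigma_S^2=\sum_c\hat f_c(S)^2,\qquad \tau=\max_j\sum_{S\ni j}\sigma^2_S,\qquad \nu_q=\sum_S|S|^q\sigma_S^2 .$$

Our basic assumption is

$$n\tau\leqslant B\quad\text{and}\quad \nu_k\leqslant B,\tag{1}$$

usually with $k=2$. The first part says that no single SNP, with all of its interactions, stands out at this sample size. The second part holds automatically, for every $k$, if genotypes are read with independent errors at a fixed rate $\epsilon\in(0,1/2)$. Such errors multiply $\sigma_S^2$ by $(1-2\epsilon)^{2|S|}$. Constants in $O(\cdot)$ may depend on $\kappa$, $B$ and other fixed parameters, but not on $n$, $d$ or the trait.

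The ***table*** of a data set consists of $y_1,\dots,y_n$ and the quasi-regression estimates $n^{-1}\sum_ix_{ij}1\{y_i=c\}$ for all $j$ and $c$. To ***shuffle*** the data, we permute each SNP independently among the subjects in each phenotype class. Shuffled data can be generated from the table alone.

Let $p_c=\Pr(y=c)$ and $\beta_{cj}=\mathbb E(x_j\mid y=c)$. The ***marginal*** model for $f$ is the density

$$f^0_c(\boldsymbol{x})=p_c\prod_{j=1}^d(1+\beta_{cj}x_j).\tag{2}$$

It agrees with $f$ in orders $0$ and $1$. Under $f^0$ the SNPs are independent given $y$, so shuffling does not change the distribution of the data.

Let $\mathcal G$ be the group that permutes SNPs and changes their signs, acting on all subjects at once. A possibly randomized procedure is ***symmetric*** if applying $g\in\mathcal G$ to its input does not change the distribution of its output. Heritabilities of every order are invariant under $\mathcal G$, as is the distribution of squared effect sizes. For such parameters, applying a random $g$ first makes any estimator symmetric without increasing its maximum risk.

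We write $\Delta$ for the total variation distance between two random data sets after a uniform $g\in\mathcal G$ is applied to each. It is the largest difference in rejection probabilities for a symmetric test. For $n$ subjects from $f$ or from $f'$ we write $\Delta_n(f,f')$.

Our proofs follow the path $\phi=f+\lambda h$, where $h=f'-f$ and $0\leqslant\lambda<1$. For a function $G$ of $s$ subjects and a density $\psi$, let

$$[G]_\psi=\sum_{i_1,\dots,i_s\ \mathrm{distinct}}G(\boldsymbol{x}_{i_1},y_{i_1},\dots,\boldsymbol{x}_{i_s},y_{i_s})\prod_{\text{other }i}\psi(\boldsymbol{x}_i,y_i),$$

and let $[G]=[G]_\phi$. For a function $F$ of all $n$ subjects, let $|F|_*$ be the $L^1$ norm of its average over $\mathcal G$. Write $F\equiv F'$ if $|F-F'|_*=0$. The derivative of $\phi^{\otimes n}$ in $\lambda$ is $[h]$, so

$$\Delta_n(f,f')\leqslant\int_0^1|[h]|_*\,\mathrm d\lambda.\tag{3}$$

We also use the identities

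$$[gG]_{g\psi}\equiv[G]_\psi\quad(g\in\mathcal G),\qquad [G]_{\phi+e}=\sum_{t\geqslant0}\frac1{t!}[G\otimes e^{\otimes t}].\tag{4}$$

A function $G$ is ***centered*** if it integrates to zero over each of its subjects. Let $\|G\|_\phi^2=\int G^2/\phi^{\otimes s}$. A density $\phi$ is ***regular*** if changing one SNP changes it by at most a factor $O(1)$, and

$$n\max_j\|\partial_j\phi\|_\phi^2=O(1),\qquad\sum_{|S|\leqslant k}\|\partial_S\phi\|_\phi^2=O(1).$$

Traits satisfying (1) are regular. So is $f^0$, because $1+\beta_{cj}x_j\geqslant\kappa$, $\beta_{cj}^2\leqslant\tau/\kappa^2$ and $\sum_j\beta_{cj}^2\leqslant1/\kappa$. The last bound also gives

$$\sum_{c,S}(1+|S|)^2\hat f^0_c(S)^2\leqslant\sum_cp_c^2\prod_j(1+4\beta_{cj}^2)=O(1).\tag{5}$$

Mixtures of regular densities are regular, by convexity of $(g,\phi)\mapsto g^2/\phi$.

## 3 Sufficiency of quasi-regression

We begin with a bound on the information in the interactions of order $k$ and higher.

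**Theorem 1.** *Let $k\geqslant1$ and let the trait $f$ satisfy (1). Let $f'$ be another such trait with the same coefficients of order below $k$, or let $k=2$ and $f'=f^0$. Then*

$$\Delta_n(f,f')^2=O\Big(\|f-f'\|^2\,\frac{n^{k+1}}{d^k}\Big).$$

*Proof.* For a set $A$ of $k$ SNPs, let

$$h_A=\sum_{S\supseteq A}\binom{|S|}{k}^{-1}\hat h(S)x_S .$$

Then $h=\sum_Ah_A$. With the weight $W$ defined before Lemma 2 of the appendix, $\sum_AW(h_A)=\|h\|^2$.

For $\theta\in[-1,1]^A$, let $\phi_\theta$ be $\phi$ with $x_j$ replaced by $\theta_jx_j$ for $j\in A$. This is a mixture of sign changes of $\phi$. Since $h_A$ is odd in each SNP of $A$, equation (4) gives $[h_A]\equiv(\prod_j\theta_j)[h_A]_{\phi_\theta}$ for every $\theta\in\{-1,1\}^A$. Average over these $\theta$ and apply the fundamental theorem of calculus in each coordinate. The result is

$$[h_A]\equiv\mathbb E_\theta\sum_{\{A_1,\dots,A_s\}}\Big[h_A\otimes\frac{\partial\phi_\theta}{\partial\theta_{A_1}}\otimes\cdots\otimes\frac{\partial\phi_\theta}{\partial\theta_{A_s}}\Big]_{\phi_\theta}.\tag{6}$$

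Here $\theta$ is uniform on $[-1,1]^A$, the sum is over partitions of $A$, and $\partial/\partial\theta_{A_i}$ is the mixed derivative.

Each factor in (6) has mean zero over genotypes. The $i$th derivative has $\phi$-norm $O(\|\partial_{A_i}\phi\|_\phi)$. Indeed, $\phi$ changes by a bounded factor when only the SNPs in $A$ vary, and multiplying them by $\theta$ does not increase the $L^2$ norm over those SNPs.

Now $\phi\geqslant(1-\lambda)\kappa$ and $s\leqslant k$, so Lemma 2 with $G_1=h_A$ yields

$$|[h_A]|_*^2=O\Big(\frac{n^{k+1}}{(1-\lambda)d^k}W(h_A)\,m_A\Big),\qquad m_A=\sum_{\{A_1,\dots,A_s\}}\prod_i\|\partial_{A_i}\phi\|_\phi^2 .$$

Regularity gives $\sum_Am_A=O(1)$. Sum over $A$ using Cauchy–Schwarz, and apply (3). The factor $(1-\lambda)^{-1/2}$ is integrable. □

**Corollary 1.** *Under (1) with $k=2$, the data and the shuffled data are at distance $\Delta=O(n^{3/2}/d)$.*

*Proof.* By (5), $\|f-f^0\|=O(1)$. Shuffling commutes with $\mathcal G$ and preserves the distribution of data from $f^0$. Hence both data sets are within $\Delta_n(f,f^0)$ of that distribution. □

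Thus every symmetric statistic has a counterpart, computed from the table alone, with the same distribution up to $O(n^{3/2}/d)$. The reconstruction does not depend on the trait.

The table itself follows the marginal model for much larger $n$. Symmetric methods that treat the marginal statistics as independent therefore remain valid under epistasis.

**Theorem 2.** *Under (1) with $k=2$, the tables from $f$ and $f^0$ are at distance $\Delta=O(n\log(d)/d)$.*

*Proof.* Theorem 1 covers $n\leqslant\max(\log^2d,12/\kappa)$. For larger $n$, let $\mathcal E$ be the event that every phenotype class has at least $\kappa n/2$ members. Its complement has probability $O(1/d)$ along the whole path.

Let $|F|_{\mathrm T}$ be the $L^1$ norm of $1_{\mathcal E}F$ after averaging over both $\mathcal G$ and shuffles. Then $|F|_{\mathrm T}\leqslant|F|_*$. On $\mathcal E$, the bound (3) holds for tables with $|\cdot|_{\mathrm T}$ in place of $|\cdot|_*$.

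Take a term $[h_A\otimes G_2]_\psi$ in (6), with $A=\{a,a'\}$ and $\psi=\phi_\theta$. Split it according to the phenotypes of its displayed subjects. Suppose that the first has phenotype $c$, and let a superscript $c$ denote restriction to that phenotype. The number $N$ of undisplayed subjects in class $c$ is a function of $y_1,\dots,y_n$, and $N\geqslant\kappa n/4$ on $\mathcal E$. Displaying one of those subjects gives

$$[h_A^c\otimes G_2]_\psi=N^{-1}[h_A^c\otimes\psi^c\otimes G_2]_\psi .$$

Now exchange SNP $a'$ between the first two displayed subjects. This does not change the average over shuffles. It turns $h_A^c\otimes\psi^c$ into a function $G_1$ in which every monomial contains SNP $a$ of the first subject and SNP $a'$ of the second. So $G_1$ is centered. The exchange preserves the set of SNPs used by each monomial, so (1) and (5) give $W(G_1)=O(W(h_A))$.

Apply Lemma 2 to $G_1\otimes G_2$. Compared with the proof of Theorem 1, the extra subject costs a factor $(n/(1-\lambda))^{1/2}$, while $N^{-1}$ gains a factor $O(1/n)$. Therefore

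$$|[h]|_{\mathrm T}=O\Big(\frac n{(1-\lambda)d}\Big).$$

Integrate over $0\leqslant\lambda\leqslant1-1/d$. The rest of the path changes the distribution of the data by at most $n/d$. □

Next we show that the raw data contain more once $n\gg d^{2/3}$. Fix a phenotype $c$, write $\beta=(\beta_{cj})$, and let $\Gamma$ be $\mathrm{Cov}(\boldsymbol{x}\mid y=c)$ with its diagonal set to zero. Put $\gamma=\beta^{\mathsf T}\Gamma\beta$.

**Proposition 1.** *There is a symmetric estimate with $\hat\gamma-\gamma=O_p(n^{-1/2}+dn^{-3/2}+\tau)$ as $n\to\infty$.*

*Proof.* Let $m=\lfloor\kappa n/8\rfloor$. With probability tending to one, class $c$ contains two groups of $m$ subjects and $m$ further pairs. Assign each SNP to one of two halves by a fair sign $s_j$. Let $b_1$ be the mean genotype of the first group, set to zero outside the first half. Define $b_2$ from the second group and second half. Put

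$$\hat\gamma=\frac2m\sum_{\text{pairs }(i,i')}\big((\boldsymbol{x}_i-\boldsymbol{x}_{i'})^{\mathsf T}b_1\big)\big((\boldsymbol{x}_i-\boldsymbol{x}_{i'})^{\mathsf T}b_2\big).$$

The density of $\boldsymbol{x}$ given $y=c$ is at most $1/\kappa$. Given $b_1$ and $b_2$, the estimate has mean $4b_1^{\mathsf T}\Gamma b_2$ and variance $O(\|b_1\|^2\|b_2\|^2/n)$. That variance has expectation $O((1+d/n)^2/n)$.

Bessel's inequality gives $\|\Gamma\|_F=O(1)$, and $\mathrm{Cov}(\boldsymbol{x}\mid y=c)\preceq I/\kappa$. So, given the halves, $4b_1^{\mathsf T}\Gamma b_2$ has variance $O(1/n)$ and mean $\gamma-\sum_{j,l}s_js_l\beta_j\beta_l\Gamma_{jl}$. The last sum has mean zero and variance $O(\tau^2)$. □

**Corollary 2.** *If $d^{2/3}\ll n\ll d/\log d$, then there are two traits satisfying (1) that a symmetric test separates with error tending to zero, while their tables are at distance $\Delta\to0$.*

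*Proof.* Take a binary phenotype, $z=d^{-1/2}\sum_jx_j$, and

$$f_1^\pm=\tfrac12+\tfrac14\sin z\pm\tfrac1{16}(\cos z-\mathbb E\cos z).$$

Both traits have $\tau=O(1/d)$ and $\nu_2=O(1)$. They have the same marginal model, so Theorem 2 applies. With $\mu=e^{-1/2}/2$, the central limit theorem shows that their values of $\gamma$ tend to $\mu^2(-\mu^2\mp\mu/4)$. These limits differ, so Proposition 1 supplies the test. □

No reconstruction from the table can succeed for both traits. Therefore $2/3$ is the exact exponent for sufficiency.

## 4 Polygenic scores and interaction heritability

For larger samples we assume that the trait is spread over the whole genome:

$$\tau\leqslant B/d,\quad\text{and}\quad\nu_q\leqslant B_q\ \text{ for every }q.\tag{7}$$

Its interactions may be sparse or dense, and of any rank.

Let $D_mg$ be the array with entry $\hat g(\{a_1,\dots,a_m\})$ at distinct SNPs $a_1,\dots,a_m$, and zero elsewhere. We treat it as a multilinear form on $\mathbb R^d$.

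**Theorem 3.** *For each $\delta\in(0,1)$ there is an integer $r$, depending only on $\delta$ and $|\mathcal Y|$, with the following property. For every trait satisfying (7), there are orthonormal vectors $u_1,\dots,u_{r'}$ with $r'\leqslant r$, and a trait*

$$f'(\boldsymbol{x})=F(u_1^{\mathsf T}\boldsymbol{x},\dots,u_{r'}^{\mathsf T}\boldsymbol{x}),$$

*such that $\Delta_n(f,f')=O(d^{-\delta/4})$ for all $n\leqslant d^{1-\delta}$. Here $F\geqslant\kappa/2$, and every derivative of $F$ is $O(1)$. If $P$ projects onto the span of the $u_l$, then $\|D_2f'_c-P(D_2f_c)P\|_F=O(d^{-1/4})$.*

The scores come from repeated quasi-regression of artificial phenotypes. Let $K=\lceil1/\delta\rceil+1$ and $M=2K$. Let $U_0$ contain only the vector of ones. Given $U_m$, form the vectors

$$w=\sqrt d\;D_{j+1}f_c\big(\,\cdot\,,v_1/\sqrt d,\dots,v_j/\sqrt d\big),\qquad c\in\mathcal Y,\quad0\leqslant j<M,\quad v_i\in U_m.\tag{8}$$

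Apart from scaling and terms with a repeated SNP, these are the marginal coefficients of $1\{y=c\}$ times a product of $j$ earlier scores. Let $U_{m+1}$ contain all coordinatewise products of at most $M$ vectors taken from $U_m$ and (8). The size of $U_M$ is bounded in terms of $\delta$ and $|\mathcal Y|$. All of its entries are $O(1)$, by induction, Cauchy–Schwarz and (7).

*Proof of Theorem 3.* Let $0<\eta<\delta/2$ and $\zeta=d^{(\eta-1)/2}$. We may assume that $d$ is large. Lemma 3 constructs $P$ and $f'$ with

$$\|Pv-v\|=O(1)\quad(v\in U_M),\qquad\|D_jf'_c-P^{\otimes j}D_jf_c\|=O(\zeta)\quad(j\leqslant M).\tag{9}$$

Take $j<M$ and $v_1,\dots,v_j\in U_{M-1}/\sqrt d$. The projection $P$ changes each $v_i$ by $O(d^{-1/2})$. The same is true of $D_{j+1}f_c(\cdot,v_1,\dots,v_j)$, which lies in $U_M/\sqrt d$. Hence $h=f'-f$ satisfies

$$|\hat h_c(\varnothing)|=O(\zeta)\quad\text{and}\quad\|D_{j+1}h_c(\cdot,v_1,\dots,v_j)\|=O(\zeta).\tag{10}$$

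Lemma 4 now gives $\Delta_n(f,f')=O(d^{L\eta}\sqrt{n/d})$, where $L\geqslant1$ depends only on $\delta$. Choose $\eta=\delta/(4L)$. □

For a numerical phenotype, the interaction heritability in Owen (2012) is $\sigma^2_{\mathrm I}=\sum_{j<l}\mathbb E(yx_jx_l)^2$. It equals $\frac12\sum_i\mu_i^2$, where $|\mu_1|\geqslant|\mu_2|\geqslant\cdots$ are the eigenvalues of the interaction matrix $\sum_cc\,D_2f_c$.

**Corollary 3.** *Let $n\leqslant d^{1-\delta}$. Let $\ell$ be a symmetric lower confidence bound for $\sigma^2_{\mathrm I}$, with level $1-\alpha$ at every trait of the form $f'$ in Theorem 3. Then, as $d\to\infty$, under every trait satisfying (7),*

$$\Pr\Big(\ell\leqslant\frac12\sum_{i\leqslant r}\mu_i^2+o(1)\Big)\geqslant1-\alpha-o(1).$$

*Proof.* Compressing a symmetric matrix to $r$ dimensions leaves squared Frobenius norm at most $\sum_{i\leqslant r}\mu_i^2$. The inequality therefore holds under $f'$, and Theorem 3 transfers it to $f$. □

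In particular, if $\mu_1\to0$, then the interaction heritability cannot be distinguished from zero, however large it is and whatever the additive effects are. The value of $r$ from our proof is very large, and we have not tried to minimize it.

## 5 Other allele frequencies and linkage disequilibrium

Now let $x_1,\dots,x_d$ be independent and identically distributed in any finite set. Each $x_j$ may be a block of SNPs with arbitrary allele frequencies and linkage disequilibrium. The group $\mathcal G$ now contains only permutations of blocks.

We replace $\hat g(S)x_S$ by the ANOVA term $g_S$, and $\partial_j$ by $I-\mathbb E_j$, where $\mathbb E_j$ averages over block $j$. The table counts block genotypes within each class, and a shuffle permutes whole blocks. Under $f^0$ the blocks are independent given $y$, with their true conditional marginals. Those marginal densities lie in $[\kappa,1/\kappa]$, so regularity of $f^0$ and (5) follow as before.

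Symmetric procedures can now use a subject's total count of minor alleles. To allow for this, let $\pi_{ab}$ exchange blocks $a$ and $b$, and put

$$\mathcal Rg=\sum_{0<|S|<d}\frac1{|S|(d-|S|)}\sum_{a\in S,\,b\notin S}\pi_{ab}g_S,\qquad\omega=\|\mathcal R(f^0-f)\|^2 .$$

The quantity $\omega$ measures epistasis with a consistent direction across the genome. For comparison, if the terms of $g$ have independent random signs, then $\mathbb E\|\mathcal Rg\|^2\leqslant\|g\|^2/(d-1)$.

**Theorem 4.** *In this model, Corollary 1 and Theorem 2 hold with $O(\sqrt{n\omega})$ added to their bounds. The constants do not depend on the distribution of a block.*

*Proof.* Define $h_A$ as before for $A=\{a,a'\}$. Draw distinct $b,b'\notin A$ uniformly, and let $\pi=\pi_{ab}$ and $\pi'=\pi_{a'b'}$. Then

$$h=\sum_A\mathbb E(1-\pi)(1-\pi')h_A+\mathcal Qh,\qquad\mathcal Qh=\sum_A\mathbb E(\pi+\pi'-\pi\pi')h_A .$$

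With $\psi=(1-\theta+\theta\pi)(1-\theta'+\theta'\pi')\phi$, equation (4) gives

$$[(1-\pi)(1-\pi')h_A]\equiv\int_0^1\!\!\int_0^1\frac{\partial^2}{\partial\theta\,\partial\theta'}[h_A]_\psi\,\mathrm d\theta\,\mathrm d\theta' .$$

This replaces (6). A derivative in $\theta$ retains only ANOVA terms that meet $\{a,b\}$, and a derivative in $\theta'$ retains only those that meet $\{a',b'\}$. So $m_A$ is replaced by the expected sum of $m_{\{j,l\}}$ over $j\in\{a,b\}$ and $l\in\{a',b'\}$. These quantities still sum to $O(1)$ over $A$. The proofs of Theorems 1 and 2 therefore apply to $h-\mathcal Qh$.

It remains to bound $\mathcal Qh$. We work on the terms of one order $m\geqslant2$. Any random rule for relocating the blocks of a term is a contraction if it treats all labels alike, because its transition matrix on $m$-sets is doubly stochastic. Let $\mathcal R_2$ relocate two distinct blocks of a term to distinct positions outside it. For $m\leqslant d/2$, in operator norm,

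$$\mathcal Q=2\mathcal R-\mathcal R_2+O(m/d),\qquad\mathcal R^2=\frac1m\mathcal R+\Big(1-\frac1m\Big)\mathcal R_2+O(1/d).$$

The first error comes from $b$ or $b'$ falling inside the term. The second comes from a second move into the position just vacated. For $m>d/2$ we use $\|\mathcal Q\|\leqslant3$. By (1) and (5), $\|\mathcal Qh\|=O(\sqrt\omega+1/d)$. By Lemma 1, this adds $O(\sqrt{n\omega}+\sqrt n/d)$ to (3). □

We have not extended Theorem 3 to this model.

## Appendix

Lemmas 1 and 2 are used throughout. Their proofs also apply in Section 5, with ANOVA terms in place of monomials.

**Lemma 1.** *If $G$ is a centered function of $s$ subjects, then $|[G]|_*^2\leqslant s!\,n^s\|G\|_\phi^2$.*

*Proof.* By Cauchy–Schwarz, $|[G]|_*\leqslant\int|[G]|\leqslant\|[G]\|_\phi$. Group the terms of $[G]$ by the set of displayed subjects. Since $G$ is centered, the $\binom ns$ groups are orthogonal in the last norm. Each has norm at most $s!\|G\|_\phi$. □

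A monomial $\prod_ix_{i,S_i}$ in several subjects ***uses*** the SNPs in $\bigcup_iS_i$. Suppose that every monomial of $G_1$ uses all the SNPs in a fixed set $A$ of size $p$. Let $W(G_1)$ be the sum of its squared coefficients, with weight $\binom mp$ on a monomial that uses $m$ SNPs. Lemma 2 gains a factor $d^{-p}$ from the fact that a symmetric procedure does not know where $A$ is.

**Lemma 2.** *Let $\phi\geqslant\kappa_0$ be regular. Let $\psi$ be a mixture of densities $g\phi$, where each $g\in\mathcal G$ acts on $O(1)$ SNPs. Let $G_1\otimes G_2$ be a centered function of $s=O(1)$ subjects, with $s_1$ of them in $G_1$. Then*

$$|[G_1\otimes G_2]_\psi|_*^2=O\big(\kappa_0^{-s_1}n^sd^{-p}\,W(G_1)\|G_2\|_\phi^2\big).$$

*Proof.* For each $p$-set $A'$, choose a permutation $\rho$ that takes $A$ to $A'$ and fixes all SNPs outside $A\cup A'$. Let $e=\rho\psi-\phi$, which integrates to zero.

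If $g$ acts only on a bounded set $J$ of SNPs, then it fixes $\mathbb E_J\phi$. Also $\phi$ changes by a bounded factor when only the SNPs in $J$ vary. Parseval's identity over those SNPs gives $\|g\phi-\phi\|_\phi^2=O(\sum_{j\in J}\|\partial_j\phi\|_\phi^2)$. Hence $\|e\|_\phi^2\leqslant b/n$ for some $b=O(1)$. Likewise $\|\rho G_2\|_\phi=O(\|G_2\|_\phi)$.

Averaging (4) over $A'$ gives

$$[G_1\otimes G_2]_\psi\equiv\sum_{t\geqslant0}\frac{[H_t]}{t!},\qquad H_t=\binom dp^{-1}\sum_{A'}\rho G_1\otimes\rho G_2\otimes e^{\otimes t}.$$

Expand $H_t$ in the monomials of its first $s_1$ subjects. A monomial that uses $m$ SNPs receives contributions from at most $\binom mp$ sets $A'$. Using $1/\phi\leqslant1/\kappa_0$ for those subjects, Cauchy–Schwarz yields

$$\|H_t\|_\phi^2=O\big(\kappa_0^{-s_1}d^{-p}W(G_1)\|G_2\|_\phi^2\big)(b/n)^t .$$

Apply Lemma 1 and note that $\sum_t((s+t)!\,b^t)^{1/2}/t!<\infty$. □

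Lemma 3 builds the trait $f'$. Its first step is a form of the outlier removal of Dunagan and Vempala (2004).

**Lemma 3.** *Under (7), for large $d$, there are at most $|U_M|(1+2/\eta)$ orthonormal vectors $u_l$ and a trait $f'(\boldsymbol{x})=F((u_l^{\mathsf T}\boldsymbol{x})_l)$ for which (9) holds. Moreover $F\geqslant\kappa/2$, every derivative of $F$ is $O(1)$, $\tau(f')=O(\zeta^2)$, and $\nu_q(f')=O(1)$ for every $q$.*

*Proof.* Let $\boldsymbol{v}_a$ list the $a$th entries of the vectors in $U_M$. For a set $J$ of SNPs, put $Q_J=I+\sum_{a\in J}\boldsymbol{v}_a\boldsymbol{v}_a^{\mathsf T}$. Starting from $R=\{1,\dots,d\}$, choose $J\subseteq R$ to minimize

$$\log\det Q_J+d^\eta|R\setminus J|/|R|.$$

Comparison with $J=R$ gives $|R\setminus J|\leqslant d^{-\eta/2}|R|$, because $\log\det Q_R=O(\log d)$. Comparison with $J\setminus\{a\}$ and the determinant lemma give $\boldsymbol{v}_a^{\mathsf T}Q_J^{-1}\boldsymbol{v}_a\leqslant d^\eta/|J|$ for $a\in J$. Repeating on $R\setminus J$ partitions the SNPs into at most $1+2/\eta$ groups.

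In each group, take the left singular vectors of the matrix with rows $\boldsymbol{v}_a^{\mathsf T}$ whose singular values are at least $1$. Extended by zero, these are the $u_l$. The first part of (9) follows. Those from group $J$ satisfy $\|u_l\|_\infty^2\leqslant2d^\eta/|J|$.

For a multi-index $\alpha$ with $|\alpha|\leqslant M$, let $t_\alpha\in\mathbb R^{\mathcal Y}$ be $D_{|\alpha|}f$ evaluated with $\alpha_l$ arguments equal to $u_l$. By (7), $|t_\alpha|=O(\sqrt{|J|/d})$ whenever $\alpha$ involves a vector from $J$. Call a group large if $|J|\geqslant\epsilon_0d$, for a small constant $\epsilon_0$.

Let $H_\alpha$ be the monic Hermite polynomials, and let $\mathbb E_{\mathrm N}$ denote a standard Gaussian expectation. As $d\to\infty$, the weights in the large groups tend to zero uniformly. Their scores $\boldsymbol{z}$ are therefore asymptotically standard Gaussian, with convergence of moments. For $\alpha$ involving only these scores, $t_\alpha-\mathbb E(fH_\alpha(\boldsymbol{z}))\to0$. This is the usual approximation of a sum over distinct indices by a Hermite polynomial.

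Every subsequential limit of $(\boldsymbol{z},y)$ has conditional probabilities $F_\infty\geqslant\kappa$, and the $t_\alpha$ converge to $\mathbb E_{\mathrm N}(F_\infty H_\alpha)$. The set of all such moment vectors is bounded. Gaussian smoothing shows that it has a finite $\epsilon_0/2$-net coming from functions with bounded derivatives of every order. So for large $d$ there is a conditional probability function $F_0\geqslant\kappa$ of the large scores, taken from a fixed finite list, with $|t_\alpha-\mathbb E_{\mathrm N}(F_0H_\alpha)|\leqslant\epsilon_0$ for these $\alpha$.

Let $\chi_0=1$. For $1\leqslant j\leqslant M$, choose smooth compactly supported $\chi_j$ with $\mathbb E_{\mathrm N}(\chi_jH_i)=1\{i=j\}$ for $0\leqslant i\leqslant M$. As a function of all the scores, define

$$F=F_0+\sum_{|\alpha|\leqslant M}\big(t_\alpha-\mathbb E_{\mathrm N}(F_0H_\alpha)\big)\prod_l\chi_{\alpha_l}(z_l).$$

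The correction sums to zero over phenotypes and is $O(\sqrt{\epsilon_0})$. So $F\geqslant\kappa/2$ defines a trait if $\epsilon_0$ is small. By construction, $\mathbb E_{\mathrm N}(\partial^\alpha F)=\mathbb E_{\mathrm N}(FH_\alpha)=t_\alpha$.

A score from a small group $J$ enters $F$ only through coefficients of size $O(\sqrt{|J|/d})$. For both large and small groups we therefore have

$$\|u_l\|_\infty\sup|\partial_l\partial^\alpha F|=O(\zeta)\quad\text{for every fixed }\alpha.\tag{11}$$

For a set $S$ of SNPs, $\partial_Sf'$ is the corresponding ordinary mixed derivative, averaged over $x_a\in[-1,1]$ for $a\in S$. Thus (11) gives $\tau(f')=O(\zeta^2)$. Also $|\partial_Sf'|^2=O(\prod_{a\in S}\sum_lu_l(a)^2)$, which gives $\nu_q(f')=O(1)$.

For distinct $a_1,\dots,a_j$, the same representation gives

$$D_jf'(a_1,\dots,a_j)=\sum_{l_1,\dots,l_j}\mathbb E(\partial_{l_1}\cdots\partial_{l_j}F)\prod_iu_{l_i}(a_i),$$

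where the SNPs $a_i$ are uniform on $[-1,1]$ and the others are random signs. Replace these variables one at a time by Gaussians. By (11), each $a_i$ costs $O(\zeta)$. A third order Taylor bound shows that each other SNP $a$ costs $O(\zeta\sum_lu_l(a)^2)$. So each expectation is within $O(\zeta)$ of the corresponding $t_\alpha$.

With those values substituted, the sum is the entry of $P^{\otimes j}D_jf$. The errors have total norm $O(\zeta)$. The entries of $P^{\otimes j}D_jf$ with a repeated index also have total norm $O(\zeta)$, again by (11). This proves (9). □

The last lemma is the main step for Theorem 3.

**Lemma 4.** *Let $f$ satisfy (7), let $f'$ be as in Lemma 3, and suppose that (10) holds. For $n\leqslant d^{1-\delta}$ and $\eta<\delta/2$,*

$$\Delta_n(f,f')=O\big(d^{L\eta}\sqrt{n/d}\big),$$

*where $L$ depends only on $\delta$.*

*Proof.* Write $a\lesssim b$ if $a=O(d^{L'\eta}b)$ for some $L'$ depending only on $\delta$. Call $F$ negligible if $|F|_*\lesssim\sqrt{n/d}$. By (3), we must show that $[h]$ is negligible, uniformly in $\lambda$.

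Here $\phi\geqslant\kappa/2$, $\|\partial_a\phi\|=O(\zeta)$ and $n\zeta^2\leqslant1$. By Lemma 1, if $G$ is a centered function of $s=O(1)$ subjects, then

$$\|G\|\lesssim d^{-s/2}\quad\text{implies that $[G]$ is negligible.}\tag{12}$$

The terms of $h$ and $\phi$ of order above $d^\eta$ have norm $O(d^{-q})$ for every $q$. We may therefore drop them from any displayed function of at most $2K$ subjects.

*Arrays.* Consider $s$ subjects and $q$ slots. Slot $l$ has a nonempty set $I_l$ of subjects, and every subject belongs to some $I_l$. A configuration assigns a SNP $a_l$ to each slot, and a private set $S_i$ of at most $d^\eta$ SNPs to each subject. An array $C$ is a real function of the configuration and the $s$ phenotypes, with Euclidean norm $\|C\|$. Put

$$X(C)=\sum C\prod_l\prod_{i\in I_l}x_{i,a_l}\prod_ix_{i,S_i},$$

summing over configurations in which the slots and private sets are mutually disjoint. The function $X(C)$ is centered. We will always have $s,q\leqslant2K$. Each monomial then arises from $\lesssim1$ configurations, so $\|X(C)\|\lesssim\|C\|$.

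A test of depth $m$ is an array formed as follows. Fix the phenotypes. For each slot, take a factor $v(a_l)$. For each subject, fix a size $j\leqslant m$ and take a factor $\sum v_1(b_1)\cdots v_j(b_j)$, summed over the orderings of $S_i$, which is zero unless $|S_i|=j$. All of the vectors are drawn from $U_m/\sqrt d$. Tests have norm $O(1)$. Say that $C$ is $m$-null if

$$\|C\|\lesssim d^{-(s-1)/2},\quad\text{and}\quad|\langle C,T\rangle|\lesssim d^{-s/2}\ \text{ for every test $T$ of depth $m$}.$$

We claim that $[X(C)]$ is negligible whenever $C$ is $m$-null with $2(K-s)\leqslant m<M$.

The claim implies the lemma. The constant term of $h$ is centered, and is negligible by (10) and (12). The rest is $X(C)$ for the array with one subject, one slot and entries $1\{a\notin S\}\hat h_c(S\cup\{a\})/(|S|+1)$. That array is $(M-1)$-null by (10).

We prove the claim by downward induction on $s$. For $s\geqslant K$, Lemma 1 suffices, since $(n/d)^{s-1}\leqslant1/d$. Now let $s<K$.

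*Step 1: choosing a slot.* Split $C$ according to the first subject $i$ whose private set is nonempty. In that part, move a uniformly chosen element of $S_i$ into a new slot with subject set $\{i\}$, as we just did for $h$. This preserves $X$ and gives an $(m-1)$-null array.

In the remaining part, all private sets are empty. Let $\mathcal A_l$ average over $a_l$, and write

$$I=\mathcal A_1\cdots\mathcal A_q+\sum_l(I-\mathcal A_l)\mathcal A_1\cdots\mathcal A_{l-1}.$$

Averaging preserves nullity, because the vector of ones is in $U_0$. The fully averaged array has norm $\lesssim d^{-s/2}$ by nullity, so it is negligible by (12).

After renumbering slots, we are left with $(m-1)$-null arrays $C$ of two kinds. Either $|I_1|=1$, or all private sets are empty and $\sum_{a_1}C=0$.

*Step 2: moving that slot.* Let $X_a$ be the part of $X(C)$ with $a_1=a$. Draw a uniform SNP $b$, and let $\pi$ exchange $a$ and $b$ and give each an independent random sign. When $b=a$, it only gives $a$ a random sign. Put $e=\pi^{-1}\phi-\phi$, so that $\|e\|=O(\zeta)$. By (4),

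$$[X(C)]\equiv\Big[\sum_a\mathbb E\,\pi X_a\Big]-\sum_{t\geqslant1}\frac1{t!}\Big[\sum_aX_a\otimes\mathbb E(e^{\otimes t})\Big].\tag{13}$$

If $|I_1|=1$, the random sign makes the first term zero. For the other kind of array, the choices $b\in\{a_1,\dots,a_q\}$ contribute norm $O(\|C\|/d)$. For the other choices, the coefficient at $(b,a_2,\dots,a_q)$ is either zero or

$$\frac1d\sum_{a\notin\{b,a_2,\dots,a_q\}}C(a,a_2,\dots)=-\frac1d\sum_{a\in\{b,a_2,\dots,a_q\}}C(a,a_2,\dots).$$

This array has norm $O(\|C\|/\sqrt d)$. So the first term of (13) is negligible by (12).

Each monomial occurs in $\lesssim1$ of the $X_a$. Hence, for any functions $Z_a$,

$$\Big\|\sum_aX_a\otimes Z_a\Big\|\lesssim\|C\|\max_a\|Z_a\|.\tag{14}$$

By (14) and Lemma 1, the terms with $t\geqslant K$ in (13) contribute $\lesssim n^{s/2}\|C\|(n\zeta^2)^{K/2}$, which is negligible.

Fix $1\leqslant t<K$. With $\xi$ the sign that $\pi^{-1}$ attaches to $x_a$, let

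$$\tilde e=x_a\,\mathbb E_a(\xi\,\partial_b\phi-\partial_a\phi),$$

where $\mathbb E_a$ averages over $x_a$. Every monomial of $e-\tilde e$ uses SNP $b$, so the same is true of $e^{\otimes t}-\tilde e^{\otimes t}$. That difference has norm $O(\zeta^t)$, and each of its monomials uses $\lesssim1$ SNPs. By Cauchy–Schwarz, its average over $b$ has norm $\lesssim d^{-(t+1)/2}$. By (12) and (14), we may replace $e$ by $\tilde e$.

Add $t$ new subjects to $I_1$, with private sets $S'_1,\dots,S'_t$ and phenotypes $c_1,\dots,c_t$. Define $C_t=C\cdot Y$, where

$$Y(a_1;S'_1,\dots,S'_t)=\mathbb E_{b,\xi}\prod_{i=1}^t\Big(\xi\,\widehat{\partial_b\phi_{c_i}}(S'_i)-\widehat{\partial_{a_1}\phi_{c_i}}(S'_i)\Big).$$

Then $\sum_aX_a\otimes\mathbb E(\tilde e^{\otimes t})$ equals $X(C_t)$ plus collision terms. In a collision, a new private set shares a SNP $j\ne a_1$ with an old slot, an old private set, or another new private set.

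*Step 3: collisions.* Assign each such configuration to its smallest collision $j$. Let $Z_{aj}$ be the part with $a_1=a$ and that value of $j$. Every monomial of $Z_{aj}$ uses both $a$ and $j$. Lemma 2 with $p=2$ gives

$$|[Z_{aj}]|_*\lesssim n^{(s+t)/2}\|Z_{aj}\|/d .$$

Let $C_a$ be the norm of the part of $C$ with $a_1=a$, and $C_{aj}$ the norm of the part that also uses $j$. Define $Y_{aj}$ likewise from $Y(a;\cdot)$. Then $\sum_jC_{aj}^2\lesssim C_a^2$ and $\sum_jY_{aj}^2\lesssim d^{-t}$. Collisions between new and old parts have norm $\lesssim C_{aj}Y_{aj}$. Collisions between two new sets have norm $\lesssim C_a\zeta^{t-2}\mathbb E\|\partial_j\tilde e\|^2$, and $\sum_j\|\partial_j\tilde e\|^2\lesssim\zeta^2$. Therefore

$$\sum_{a,j}\|Z_{aj}\|\lesssim d^{-t/2}\sum_aC_a\leqslant d^{(1-t)/2}\|C\|.$$

The collisions contribute $\lesssim(n/d)^{(s+t)/2}$ in total, which is negligible.

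*Step 4: the new array is null.* We have $\|C_t\|=O(\zeta^t\|C\|)\lesssim d^{-(s+t-1)/2}$. Pair $C_t$ with a test $T$ of depth $m-2$, and sum over the new private sets first. This turns $Y$ into

$$\mathbb E_{b,\xi}\prod_i\big(\xi\,w'_i(b)-w'_i(a_1)\big),\qquad w'_i=D_{j_i+1}\phi_{c_i}(\cdot,v_{i1},\dots,v_{ij_i}),$$

where the $v$'s lie in $U_{m-2}/\sqrt d$. Each $w'_i$ has entries $O(\zeta)$. By (10), it is within Euclidean distance $O(\zeta)$ of $w_i/\sqrt d$, where $w_i$ is the corresponding vector in (8).

Expand the product and multiply by the test's factor for slot 1. The result is a combination of $O(1)$ vectors in $U_{m-1}/\sqrt d$ with coefficients $\lesssim d^{-t/2}$, plus a vector of norm $\lesssim d^{-(t+1)/2}$. Since $C$ is $(m-1)$-null,

$$|\langle C_t,T\rangle|\lesssim d^{-t/2}d^{-s/2}+d^{-(t+1)/2}\|C\|\lesssim d^{-(s+t)/2}.$$

So $C_t$ is $(m-2)$-null. It has $s+t$ subjects, and $m-2\geqslant2(K-s-t)$. The induction hypothesis shows that $[X(C_t)]$ is negligible. All terms of (13) are now accounted for, which proves the claim. □
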